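\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\def\Tr{\operatorname{Tr}} \def\>{\rangle} \def\<{\langle}
\def\sH{\mathcal{H}} \def\sK{\mathcal{K}} \def\sE{\mathcal{E}}
\def\sL{\mathcal{L}} \def\bound{\mathcal{B}} \def\outx{\mathcal{X}}
\def\openone{\mathds{1}} \def\eps{\varepsilon}
\def\R{\mathsf{R}} \def\Sm{\mathsf{S}} \def\T{\mathsf{T}}
\def\stab{\supset_{\mathrm{st}}} \def\osucc{\succ_{\mathrm{o}}}
\renewcommand{\ge}{\geqslant} \renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Comparison of faithful quantum statistical models\\ with side
  information: three hypotheses versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}
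\maketitle

\begin{abstract}
  A quantum statistical model can be more informative than another in
  every decision problem although no channel maps the first to the
  second. Known general versions of the Blackwell-Sherman-Stein (BSS)
  theorem recover the channel by adding a new unknown to the problem,
  or by making the decisions quantum. Here the unknown parameter and
  the decision problems are left as they are. We only require that the
  ordering survive when the statistician also holds an independent
  quantum observation of the same parameter. We characterize this
  \emph{stable ordering} for finite parameter sets and finite
  dimensions, assuming that the states of the first model are
  invertible. With three or more hypotheses, it holds if and only if a
  channel maps the first model to the second. With two hypotheses, it
  holds if and only if the models are related by an \emph{oblique
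    dilation}, a Stinespring dilation that need not respect adjoints.
  This is a finite semidefinite feasibility condition, and it does not
  imply the existence of a channel, or even of a positive
  trace-preserving map. For any number of hypotheses, two models with
  invertible states are stably equivalent if and only if channels
  convert each into the other.
\end{abstract}

\section{Introduction}

There are two natural ways to say that one statistical model is better
than another. The first model is \emph{more informative} if it gives
at least as large an expected payoff in every decision problem. It is
\emph{sufficient} for the second if its data can be processed so as to
reproduce the second. The Blackwell-Sherman-Stein (BSS) theorem
identifies the two relations~\cite{black1,black2,torgersen}. It follows
that the comparison does not depend on what else the statistician has
observed: the better model remains better when both are combined with
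the same independent observation of the parameter.

For families of quantum states, with processing given by channels, the
two relations differ. They agree for pairs of qubit
states~\cite{alberti} and when the second model is
abelian~\cite{buscemi}. In general, as Matsumoto
showed~\cite{matsumoto2}, the information ordering does not even yield
a positive trace-preserving map. Several strengthenings of the
ordering are known to be equivalent to sufficiency.
Shmaya~\cite{shmaya} and Chefles~\cite{chefles} use entangled
auxiliary systems. Buscemi~\cite{buscemi} removes the entanglement by
composing both models with a tomographically complete model, which
carries an unknown parameter of its own. Matsumoto~\cite{matsumoto1}
allows the decision to be a quantum state.
Jen\v{c}ov\'a~\cite{jencova} and Gour \emph{et al.}~\cite{gour} use the
probability of guessing an auxiliary label, or the min-entropy of a
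reference system. In each of these criteria the task is no longer that
of taking a classical decision about the original parameter.

In this paper we keep that task, and ask what is implied by the
classical stability property alone. We call a model $\R=(\rho_\theta)$
\emph{stably more informative} than $\Sm=(\sigma_\theta)$ if
$(\tau_\theta\otimes\rho_\theta)$ is more informative than
$(\tau_\theta\otimes\sigma_\theta)$ for every family $(\tau_\theta)$
indexed by the same parameter $\theta\in\Theta$. However large the
auxiliary system is, only $|\Theta|$ states are available to probe a
measurement on it. The tomographic argument of Ref.~\cite{buscemi}
therefore cannot be used.

We determine the stable ordering when the states of $\R$ are
invertible and $\Sm$ is arbitrary, all sets and dimensions being
finite. The answer depends on the number of hypotheses.
\begin{enumerate}
\item If $|\Theta|\ge3$, the stable ordering is sufficiency
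  (Theorem~\ref{thm:three}). Thus, whenever no channel maps $\R$ to
  $\Sm$, some independent observation makes $\Sm$ strictly preferable
  in an ordinary decision problem about $\theta$.
\item If $|\Theta|=2$, the stable ordering is a different relation,
  which we call \emph{oblique sufficiency} (Theorem~\ref{thm:two}). It
  is decided by a single semidefinite program. It can hold between a
  classical three-outcome model and a qubit model that are not related
  by any positive trace-preserving map
  (Proposition~\ref{prop:example}).
\end{enumerate}
Petz's theorem on equality in the data-processing inequality extends
to oblique sufficiency (Proposition~\ref{prop:petz}). Hence, among
models with invertible states, the stable ordering and sufficiency
have the same equivalence classes even for two hypotheses.

The proofs use some known ideas. The last step in the proof of
Theorem~\ref{thm:three} is the teleportation argument of
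Refs.~\cite{shmaya,buscemi}, in the form used in Ref.~\cite{jencova}.
Tests that project onto a span of non-orthogonal vectors, as in
Proposition~\ref{prop:direct}, were used by Li~\cite{li}. The results
closest in spirit to that proposition are bounds on the testing error
for tensor products of pairs of states, such as those of Nussbaum and
Szko{\l}a~\cite{nussbaum} and the recent super-multiplicativity
inequality of Nuradha \emph{et al.}~\cite{nuradha}. The models in
Proposition~\ref{prop:example} are noisy versions of those in
Ref.~\cite{matsumoto2}. To our knowledge, the stable ordering itself
has not been characterized before.

Sections~\ref{sec:classical} and~\ref{sec:quantum} give the classical
and quantum definitions. Section~\ref{sec:oblique} introduces oblique
sufficiency, and Section~\ref{sec:local} proves a lemma on which both
main theorems rest. These are proved in Sections~\ref{sec:three}
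and~\ref{sec:two}. Section~\ref{sec:versus} compares oblique
sufficiency with sufficiency, and Section~\ref{sec:concl} concludes.

\section{Classical formulation}\label{sec:classical}

Throughout, $\Theta=\{0,1,\dots\}$ is a finite set with at least two
elements, called hypotheses. A classical statistical model is a family
$\mathsf{E}=(p_\theta;\theta\in\Theta)$ of probability distributions
on a finite set. We write $\mathsf{E}\supset\mathsf{F}$ if the optimal
expected payoff with $\mathsf{E}$ is at least that with $\mathsf{F}$,
for every finite decision set $\outx$ and every payoff function
$\ell:\Theta\times\outx\to\mathbb{R}$. We write
$\mathsf{E}\succ\mathsf{F}$ if one transition matrix maps each
distribution of $\mathsf{E}$ to the corresponding distribution of
$\mathsf{F}$.

The \emph{combination}~\cite{black1} of $\mathsf{G}=(r_\theta)$ and
$\mathsf{E}$ is the model
$\mathsf{G}\otimes\mathsf{E}=(r_\theta\otimes p_\theta)$. It describes
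two observations that are independent given $\theta$. Sufficiency is
preserved by combination, so the BSS theorem can be written as
\begin{equation}\label{eq:bss}
  \mathsf{E}\succ\mathsf{F}\quad\Leftrightarrow\quad
  \mathsf{G}\otimes\mathsf{E}\supset\mathsf{G}\otimes\mathsf{F}
  \ \text{ for all }\mathsf{G}\quad\Leftrightarrow\quad
  \mathsf{E}\supset\mathsf{F}.
\end{equation}
Our subject is the quantum analogue of the middle condition.

\section{The formulation in quantum theory}\label{sec:quantum}

All Hilbert spaces are finite dimensional. We write $\bound(\sH)$ for
the operators on $\sH$, and $\bound(\sH,\sK)$ for the operators from
$\sH$ to $\sK$. We put $|X|^2:=X^\dag X$, and $X>0$ means that $X$ is
positive and invertible. A \emph{channel} is a completely positive
trace-preserving map. A \emph{POVM} is a finite family of positive
operators with sum $\openone$.

\begin{definition}[Models and Combinations]
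  A \emph{quantum statistical model} is a triple
  $\R=(\Theta,\sH,\boldsymbol{\rho})$, where
  $\boldsymbol{\rho}=(\rho_\theta;\theta\in\Theta)$ is a family of
  density matrices on $\sH$. It is \emph{faithful} if every
  $\rho_\theta$ is invertible. Its \emph{combination} with
  $\T=(\Theta,\sK,\boldsymbol{\tau})$ is the model $\T\otimes\R$ on
  $\sK\otimes\sH$ with states
  $(\tau_\theta\otimes\rho_\theta;\theta\in\Theta)$.
\end{definition}

A model whose states have a common support becomes faithful once $\sH$
is replaced by that support. From now on
$\R=(\Theta,\sH,\boldsymbol{\rho})$ and
$\Sm=(\Theta,\sH',\boldsymbol{\sigma})$ are the two models to be
compared, and $d:=\dim\sH'$.

\begin{definition}[Orderings]
  For a finite set $\outx$ and $\ell:\Theta\times\outx\to\mathbb{R}$,
  let
  \begin{equation}
    \$(\R,\outx,\ell):=\max_{(M^i)}\frac1{|\Theta|}
    \sum_{\theta\in\Theta}\sum_{i\in\outx}
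    \ell(\theta,i)\Tr[\rho_\theta M^i],
  \end{equation}
  where the maximum is over POVMs on $\sH$. We say that $\R$ is
  \begin{enumerate}
  \item \emph{more informative than} $\Sm$, written $\R\supset\Sm$, if
    $\$(\R,\outx,\ell)\ge\$(\Sm,\outx,\ell)$ for all $\outx$ and
    $\ell$;
  \item \emph{stably more informative than} $\Sm$, written
    $\R\stab\Sm$, if $\T\otimes\R\supset\T\otimes\Sm$ for every model
    $\T$ with parameter set $\Theta$;
  \item \emph{sufficient for} $\Sm$, written $\R\succ\Sm$, if some
    channel $\Lambda$ satisfies $\Lambda(\rho_\theta)=\sigma_\theta$
    for all $\theta$.
  \end{enumerate}
\end{definition}

Clearly $\R\succ\Sm\Rightarrow\R\stab\Sm\Rightarrow\R\supset\Sm$. The
relation $\stab$ is the largest one that implies $\supset$ and is
preserved by combination.

\begin{remark}
  The composition $\T\times\R$ of Ref.~\cite{buscemi} has parameter
  set $\Xi\times\Theta$ and states $\tau_\xi\otimes\rho_\theta$. For
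  $\Xi=\Theta$, the combination keeps only the states with
  $\xi=\theta$. Note also that only non-commuting side information can
  reverse the ordering $\supset$: an abelian $\T$ can be read first,
  and its likelihood absorbed into $\ell$.
\end{remark}

We use the following consequence of the separation theorem for convex
sets.

\begin{lemma}[\cite{shmaya,buscemi}]\label{lem:sim}
  If $\R\supset\Sm$, then for every POVM $(N^i)$ on $\sH'$ there is a
  POVM $(M^i)$ on $\sH$ with
  $\Tr[\rho_\theta M^i]=\Tr[\sigma_\theta N^i]$ for all $\theta$ and
  $i$.
\end{lemma}

\section{Oblique sufficiency}\label{sec:oblique}

In this section $\Theta=\{0,1\}$, and the models need not be faithful.

\begin{definition}[Oblique Sufficiency]\label{def:oblique}
  We say that $\R$ is \emph{obliquely sufficient for} $\Sm$, written
  $\R\osucc\Sm$, if there are a Hilbert space $\sE$ and linear maps
  $V_0,V_1:\bound(\sH')\to\bound(\sH,\sE)$ and
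  $\Phi:\bound(\sH')\to\bound(\sH)$ such that, for all
  $a,b\in\bound(\sH')$,
  \begin{itemize}
  \item[(O1)] $V_0(\openone)=V_1(\openone)=:W$ is an isometry;
  \item[(O2)] $V_0(a)^\dag V_1(b)=\Phi(a^\dag b)$;
  \item[(O3)] $\Tr[\rho_\theta|V_\theta(a)|^2]\le
    \Tr[\sigma_\theta|a|^2]$ for $\theta=0,1$.
  \end{itemize}
  We call $(V_0,V_1)$ an \emph{oblique dilation}.
\end{definition}

The map $\Phi$ is unital, and
$\Phi(a)=W^\dag V_1(a)=V_0(a^\dag)^\dag W$. Since (O3) is an equality
at $a=\openone$, its two sides agree there to first order. This gives
\begin{equation}\label{eq:preserve}
  \Tr[\rho_\theta\Phi(a)]=\Tr[\sigma_\theta a],\qquad\theta=0,1.
\end{equation}

\begin{remark}
  Let $W$ be an isometry and $\pi:\bound(\sH')\to\bound(\sE)$ a unital
  algebra homomorphism. Then $V_1(b)=\pi(b)W$ and
  $V_0(a)=\pi(a^\dag)^\dag W$ satisfy (O1) and (O2), with
  $\Phi(a)=W^\dag\pi(a)W$. If $\pi$ preserves adjoints, this is a
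  Stinespring dilation, and (O3) says that the channel dual to $\Phi$
  maps $\rho_\theta$ to $\sigma_\theta$. Hence $\succ$ implies
  $\osucc$. A general $\pi$ maps orthogonal projections to oblique
  ones, which explains the name.
\end{remark}

\begin{remark}
  Fix a basis $(a_j)$ of $\bound(\sH')$. Conditions (O1)--(O3) are
  affine equations and linear matrix inequalities for the positive
  block matrix $[V_\theta(a_j)^\dag V_{\theta'}(a_k)]$, and every
  positive block matrix can be factored in this way. Deciding whether
  $\R\osucc\Sm$ is therefore a semidefinite feasibility problem for a
  matrix of size $2d^2\dim\sH$.
\end{remark}

The map $\Phi$ need not be positive, so it need not map POVMs to
POVMs. The next proof transports measurements by a non-linear rule.

\begin{proposition}\label{prop:direct}
  If $\R\osucc\Sm$, then $\R\stab\Sm$.
\end{proposition}

\begin{proof}
  We first check that $\T\otimes\R\osucc\T\otimes\Sm$ for every $\T$.
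  The maps $x\otimes a\mapsto x\otimes V_\theta(a)$ satisfy (O1) and
  (O2). To verify (O3), write $\tau_\theta=\sum_lp_l|l\>\<l|$ in an
  eigenbasis. For the operator $\sum_{k,l}|k\>\<l|\otimes a_{kl}$, the
  required inequality is
  \[
    \sum_{k,l}p_l\Tr[\rho_\theta|V_\theta(a_{kl})|^2]\le
    \sum_{k,l}p_l\Tr[\sigma_\theta|a_{kl}|^2],
  \]
  which holds term by term.

  Every POVM is realized by a projective measurement after adding a
  system in a fixed pure state. This system can be included in $\T$,
  and it changes no optimal payoff. It is thus enough to show that, if
  $\R\osucc\Sm$, the payoff of any projective measurement $(N^i)$ on
  $\sH'$ is matched or exceeded by some POVM on $\sH$.

  Fix $\ell$. A decision that is no better than another under either
  hypothesis can be replaced by that other decision. We may therefore
  assume that $\outx=\{0,\dots,n\}$, with $\ell(0,i)$ decreasing and
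  $\ell(1,i)$ increasing in $i$. For a POVM $(M^i)$ put
  $X_t=\sum_{i\ge t}M^i$. By summation by parts, twice its payoff is
  \begin{equation}\label{eq:parts}
    \ell(0,0)+\ell(1,n)-\sum_{t=1}^n\Big(c_t\Tr[\rho_0X_t]
    +c'_t\Tr[\rho_1(\openone-X_t)]\Big),
  \end{equation}
  where $c_t=\ell(0,t-1)-\ell(0,t)\ge0$ and
  $c'_t=\ell(1,t)-\ell(1,t-1)\ge0$. Conversely, every chain
  $\openone\ge X_1\ge\dots\ge X_n\ge0$ comes from a POVM.

  The operators $Q_t=\sum_{i\ge t}N^i$ are decreasing projections. Let
  $P_t$ be the orthogonal projection of $\sE$ onto the span of the
  ranges of all $V_1(Q_tb)$, $b\in\bound(\sH')$. Since
  $Q_{t+1}b=Q_t(Q_{t+1}b)$, the $P_t$ decrease, and
  $X_t:=W^\dag P_tW$ is a chain. By construction
  $(\openone-P_t)V_1(Q_t)=0$. By (O2),
  $V_0(\openone-Q_t)^\dag V_1(Q_tb)=0$ for all $b$, so that
  $P_tV_0(\openone-Q_t)=0$. With (O1), this gives
  \[
    P_tW=P_tV_0(Q_t),\qquad
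    (\openone-P_t)W=(\openone-P_t)V_1(\openone-Q_t).
  \]
  Hence $X_t\le|V_0(Q_t)|^2$ and
  $\openone-X_t\le|V_1(\openone-Q_t)|^2$. By (O3),
  \[
    \Tr[\rho_0X_t]\le\Tr[\sigma_0Q_t],\qquad
    \Tr[\rho_1(\openone-X_t)]\le\Tr[\sigma_1(\openone-Q_t)].
  \]
  The claim follows from~(\ref{eq:parts}).
\end{proof}

\section{A localization lemma}\label{sec:local}

We return to general $\Theta$. Lemma~\ref{lem:sim} fixes only
$|\Theta|$ numbers for each element of the simulating POVM. We now show
that two of these numbers can be used to prescribe its support.

Let $\sK=\sK_1\oplus\dots\oplus\sK_n$, and write $M_{kk'}$ for the
corresponding blocks of an operator $M$ on $\sK\otimes\sH$. Fix an
operator $G>0$ on $\sK$, a finite set $\outx$, and an interval
$[l_i,r_i]\subseteq\{1,\dots,n\}$ for each $i\in\outx$.

\begin{definition}[Local Decompositions]
  A \emph{local decomposition of $G$ over $\sH$} is a family
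  $(M^i;i\in\outx)$ of positive operators on $\sK\otimes\sH$ such that
  $\sum_iM^i=G\otimes\openone$, and $M^i_{kk}=0$ whenever
  $k\notin[l_i,r_i]$.
\end{definition}

By positivity, $M^i_{kk'}=0$ unless both $k$ and $k'$ lie in
$[l_i,r_i]$.

\begin{lemma}\label{lem:local}
  Suppose that $\rho_0$ and $\rho_1$ are invertible, and that
  $\T\otimes\R\supset\T\otimes\Sm$ for every model $\T$ on $\sK$.
  Choose operators $\alpha_k,\beta_k>0$ on $\sK_k$ for $1\le k\le n$,
  and $A_\theta>0$ on $\sK$ for $\theta\ge2$. Then, for every local
  decomposition $(N^i)$ of $G$ over $\sH'$, there is a local
  decomposition $(M^i)$ of $G$ over $\sH$ such that, for all $i$,
  \begin{align}
    \Tr[M^i_{l_il_i}(\alpha_{l_i}\otimes\rho_0)]&\le
    \Tr[N^i_{l_il_i}(\alpha_{l_i}\otimes\sigma_0)],\label{eq:left}\\
    \Tr[M^i_{r_ir_i}(\beta_{r_i}\otimes\rho_1)]&\le
    \Tr[N^i_{r_ir_i}(\beta_{r_i}\otimes\sigma_1)],\label{eq:right}\\
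    \Tr[M^i(A_\theta\otimes\rho_\theta)]&=
    \Tr[N^i(A_\theta\otimes\sigma_\theta)]\qquad(\theta\ge2).
    \label{eq:rest}
  \end{align}
\end{lemma}

\begin{proof}
  For $0<\eps<1$ put $A_0=\bigoplus_k\eps^k\alpha_k$ and
  $A_1=\bigoplus_k\eps^{-k}\beta_k$. Let $\T$ have the states
  \[
    \tau_\theta=G^{1/2}A_\theta G^{1/2}/\Tr[GA_\theta].
  \]
  Apply Lemma~\ref{lem:sim} to the POVM obtained from $(N^i)$ by
  conjugation with $G^{-1/2}\otimes\openone$, and conjugate the
  resulting POVM with $G^{1/2}\otimes\openone$. We obtain positive
  operators $M^i(\eps)$ with sum $G\otimes\openone$ that
  satisfy~(\ref{eq:rest}) for every $\theta\in\Theta$. For $\theta=0$,
  after division by $\eps^{l_i}$, this equation reads
  \[
    \sum_{k=1}^n\eps^{k-l_i}\Tr[M^i_{kk}(\eps)(\alpha_k\otimes\rho_0)]
    =\Tr[N^i_{l_il_i}(\alpha_{l_i}\otimes\sigma_0)]+O(\eps),
  \]
  because $N^i_{kk}=0$ for $k<l_i$. Every term on the left is
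  non-negative, and so is bounded by the right-hand side. The term
  $k=l_i$ gives~(\ref{eq:left}) up to $O(\eps)$. The terms $k<l_i$
  give $M^i_{kk}(\eps)=O(\eps)$, since $\alpha_k\otimes\rho_0>0$. In
  the same way, the equation for $\theta=1$, multiplied by
  $\eps^{r_i}$, gives~(\ref{eq:right}) up to $O(\eps)$ and
  $M^i_{kk}(\eps)=O(\eps)$ for $k>r_i$. Any limit point of the bounded
  family $(M^i(\eps))$ as $\eps\to0$ has the required properties.
\end{proof}

\section{The BSS theorem for three or more hypotheses}\label{sec:three}

We can now prove the first equivalence in~(\ref{eq:bss}) for quantum
models. Two hypotheses confine each decision to its own block, and a
third makes it profitable to take these decisions as often as possible.

\begin{theorem}\label{thm:three}
  Suppose that $\rho_\theta$ is invertible for at least three values
  of $\theta$, and let $\Sm$ be arbitrary. The following are
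  equivalent:
  \begin{enumerate}
  \item $\R\succ\Sm$;
  \item $\R\stab\Sm$;
  \item $\T\otimes\R\supset\T\otimes\Sm$ for every model $\T$ with
    parameter set $\Theta$ on a Hilbert space of dimension $d^3$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Only ``3 $\Rightarrow$ 1'' needs a proof. Label the hypotheses so
  that $\rho_0,\rho_1,\rho_2$ are invertible, and suppose that 3 holds
  and 1 fails. The tuples $(\Lambda(\rho_\theta);\theta\in\Theta)$,
  with $\Lambda$ a channel, form a compact convex set. Hence there are
  self-adjoint operators $O_\theta$ on $\sH'$ such that
  \begin{equation}\label{eq:sep}
    v':=\sum_\theta\Tr[O_\theta\sigma_\theta]\ >\
    v:=\max_\Lambda\sum_\theta\Tr[O_\theta\Lambda(\rho_\theta)].
  \end{equation}
  Adding a multiple of $\openone$ to any $O_\theta$ shifts $v$ and
  $v'$ equally. We may thus assume that $O_0,O_1<0$ and that
  $O_\theta>0$ for $\theta\ge2$. Since $\rho_2>0$, by increasing $O_2$
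  further we may also assume that
  \[
    \Omega:=\sum_\theta O_\theta^{T}\otimes\rho_\theta\ge0,
  \]
  where $T$ denotes transposition in a fixed basis.

  Let $n=d^2$, and let $\Psi^+$ be the maximally entangled state on
  $\sH'\otimes\sH'$ associated with that basis. Let
  $B^k=(U_k\otimes\openone)\Psi^+(U_k\otimes\openone)^\dag$,
  $1\le k\le n$, be the Bell projectors, where the $U_k$ are the Weyl
  unitaries. Put $A_{\theta,k}=U_kO_\theta^TU_k^\dag$. Then
  $\sum_kB^k=\openone$ and
  \begin{equation}\label{eq:bell}
    \Tr[B^k(A_{\theta,k}\otimes\sigma_\theta)]
    =d^{-1}\Tr[O_\theta\sigma_\theta].
  \end{equation}

  Take $\sK=\mathbb{C}^n\otimes\sH'$, with blocks
  $\sK_k=|k\>\otimes\sH'$. Let $|e\>=\sum_k|k\>$, fix $0<\kappa<1$,
  and set $G=g\otimes\openone$, where
  \[
    g=\big(\kappa|e\>\<e|+(1-\kappa)\openone\big)^{-1}.
  \]
  Since $\<k|g^{-1}|k\>=1$ and $|e\>$ is an eigenvector of $g$, we have
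  \begin{equation}\label{eq:g}
    g\ge|k\>\<k|\ \text{ for all }k,\qquad
    \<e|g|e\>=\frac{n}{\kappa n+1-\kappa}\le\frac1\kappa.
  \end{equation}
  Give decision $k\in\{1,\dots,n\}$ the interval $\{k\}$, and a
  further decision $0$ the interval $[1,n]$. By~(\ref{eq:g}),
  \[
    N^k=|k\>\<k|\otimes B^k,\qquad
    N^0=\sum_k\big(g-|k\>\<k|\big)\otimes B^k
  \]
  is a local decomposition of $G$ over $\sH'$.

  Apply Lemma~\ref{lem:local} with $\alpha_k=-A_{0,k}$,
  $\beta_k=-A_{1,k}$, and $A_\theta=\bigoplus_kA_{\theta,k}$ for
  $\theta\ge2$. For $k\ge1$ the resulting operators have the form
  $M^k=|k\>\<k|\otimes E^k$, with $E^k\ge0$ on $\sH'\otimes\sH$, and
  \[
    \Tr[E^k(A_{\theta,k}\otimes\rho_\theta)]\ge
    \Tr[B^k(A_{\theta,k}\otimes\sigma_\theta)]
    \qquad\text{for all }\theta.
  \]
  Summing over $k$ and $\theta$ and using~(\ref{eq:bell}), we find
  \begin{equation}\label{eq:gain}
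    \sum_k\Tr\big[E^k(U_k\otimes\openone)\Omega
    (U_k\otimes\openone)^\dag\big]\ge dv'.
  \end{equation}

  We also have $\sum_k|k\>\<k|\otimes E^k\le g\otimes\openone$.
  Evaluating the first tensor factor on $|e\>$ and using~(\ref{eq:g})
  gives $\kappa\sum_kE^k\le\openone$. So there is a POVM $(F^k)$ on
  $\sH'\otimes\sH$ with $F^k\ge\kappa E^k$. The positive operator
  \[
    \Gamma=\frac1d\sum_k(U_k\otimes\openone)^\dag F^k
    (U_k\otimes\openone)
  \]
  satisfies $\Tr_{\sH'}\Gamma=\openone$. It is therefore the Choi
  matrix of a unital completely positive map, whose dual is a channel
  $\Lambda$ with $\Tr[O\Lambda(\rho)]=\Tr[\Gamma(O^T\otimes\rho)]$.
  From $\Omega\ge0$ and~(\ref{eq:gain}),
  \[
    \kappa v'\le\Tr[\Gamma\Omega]
    =\sum_\theta\Tr[O_\theta\Lambda(\rho_\theta)]\le v.
  \]
  Letting $\kappa\to1$ contradicts~(\ref{eq:sep}).
\end{proof}

\begin{remark}\label{rem:mix}
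  The theorem also gives a criterion for arbitrary models with
  $|\Theta|\ge3$. Replace each $\rho_\theta$ by
  $(\rho_\theta+\bar\rho)/2$, where $\bar\rho$ is the average state,
  and do the same in $\Sm$. This invertible linear change does not
  affect sufficiency, and the new states have a common support. Hence
  $\R\succ\Sm$ if and only if the new models are stably ordered.
\end{remark}

\section{The equivalence relation for two hypotheses}\label{sec:two}

In this section $\Theta=\{0,1\}$. We prove the converse of
Proposition~\ref{prop:direct} for faithful $\R$.

\begin{theorem}\label{thm:two}
  Let $\Theta=\{0,1\}$, let $\R$ be faithful, and let $\Sm$ be
  arbitrary. Then
  \begin{equation}
    \R\stab\Sm\quad\Leftrightarrow\quad\R\osucc\Sm.
  \end{equation}
\end{theorem}

The proof has two parts. The first turns the scalar inequalities of
Lemma~\ref{lem:local} into operator inequalities. For $X$ on
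$\sK\otimes\sH$ and a state $\rho$ on $\sH$, write
$\<X\>_\rho:=\Tr_{\sH}[X(\openone\otimes\rho)]\in\bound(\sK)$.

\begin{lemma}\label{lem:chain}
  Let $\R$ be faithful and $\R\stab\Sm$. For every Hilbert space $\sK$
  and every POVM $(N^0,\dots,N^n)$ on $\sK\otimes\sH'$, with $n\ge2$,
  there is a POVM $(M^0,\dots,M^n)$ on $\sK\otimes\sH$ such that, for
  $1\le t\le n$,
  \begin{equation}\label{eq:chain}
    \sum_{u\ge t}\<M^u\>_{\rho_0}\le\sum_{u\ge t}\<N^u\>_{\sigma_0},
    \qquad
    \sum_{u<t}\<M^u\>_{\rho_1}\le\sum_{u<t}\<N^u\>_{\sigma_1}.
  \end{equation}
\end{lemma}

\begin{proof}
  Put $Y_t=\sum_{u\ge t}N^u$. We claim that, for any operators
  $\alpha_t,\beta_t>0$ on $\sK$, there is a chain
  $\openone\ge X_1\ge\dots\ge X_n\ge0$ on $\sK\otimes\sH$ such that,
  for all $t$,
  \begin{equation}\label{eq:scalar}
    \begin{split}
      \Tr[X_t(\alpha_t\otimes\rho_0)]
      &\le\Tr[Y_t(\alpha_t\otimes\sigma_0)],\\
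      \Tr[(\openone-X_t)(\beta_t\otimes\rho_1)]
      &\le\Tr[(\openone-Y_t)(\beta_t\otimes\sigma_1)].
    \end{split}
  \end{equation}
  The claim implies the lemma. Indeed, consider the tuples of
  operators that dominate, term by term, the tuple
  $(\<X_t\>_{\rho_0},\<\openone-X_t\>_{\rho_1})_t$ of some chain. They
  form a closed convex set. If
  $(\<Y_t\>_{\sigma_0},\<\openone-Y_t\>_{\sigma_1})_t$ were not in this
  set, it would be strictly separated from it by a tuple
  $(\alpha_t,\beta_t)_t$, necessarily of positive operators. As the set
  of chains is compact, a small perturbation would make these operators
  invertible and keep the separation strict. This would contradict the
  sum of the inequalities~(\ref{eq:scalar}).

  To prove the claim, we apply Lemma~\ref{lem:local} to the direct sum
  of $n$ copies of $\sK$. Give decision $0$ the interval $\{1\}$,
  decision $n$ the interval $\{n\}$, and decision $t$ the interval
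  $\{t,t+1\}$ for $0<t<n$. For $\lambda\ge1$, consider the following
  operators, each written on its own interval and with identity
  operators omitted:
  \begin{equation}\label{eq:wires}
    \tilde N^0=1-Y_1,\qquad
    \tilde N^t=\begin{pmatrix}\lambda+Y_t&-\lambda\\
      -\lambda&\lambda+\lambda^{-1}-Y_{t+1}\end{pmatrix},\qquad
    \tilde N^n=Y_n.
  \end{equation}
  They are positive, since the Schur complement of $\lambda+Y_t$ in
  $\tilde N^t$ is
  \[
    (Y_t-Y_{t+1})+\big(\lambda^{-1}-Y_t^2(\lambda+Y_t)^{-1}\big)\ge0.
  \]
  The $Y_t$ cancel in their sum, which equals $g\otimes\openone$ with
  \[
    g=\operatorname{diag}(1,\lambda^{-1},\dots,\lambda^{-1})
    +\lambda\sum_{t=1}^{n-1}\big(|t\>-|t+1\>\big)
    \big(\<t|-\<t+1|\big)>0.
  \]
  So~(\ref{eq:wires}) is a local decomposition of
  $G=g\otimes\openone_{\sK}$ over $\sH'$.

  In any local decomposition of $G$, only decision $t$ contributes to
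  the block $(t,t+1)$, and only decisions $t-1$ and $t$ contribute to
  the block $(t,t)$. The decomposition over $\sH$ given by
  Lemma~\ref{lem:local} therefore has the form~(\ref{eq:wires}), with
  some self-adjoint operators $X_t$ in place of the $Y_t$. Its
  positivity implies
  \[
    X_1\le\openone,\qquad X_{t+1}\le X_t+\lambda^{-1}\openone,\qquad
    X_n\ge0,
  \]
  where the middle inequality is obtained by adding the four blocks.
  Inequality~(\ref{eq:left}) for decision $t$ and
  inequality~(\ref{eq:right}) for decision $t-1$ are
  exactly~(\ref{eq:scalar}), because multiples of the identity
  contribute equally to both sides. The $X_t$ are bounded uniformly in
  $\lambda$, and any limit point as $\lambda\to\infty$ is the required
  chain.
\end{proof}

In the second part we apply Lemma~\ref{lem:chain} to a measurement
whose elements have widely different sizes, so that each sum
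in~(\ref{eq:chain}) is dominated by one term. Outcome $1$ will provide
$V_0$ and $V_1$. The other outcomes serve to enforce (O2).

\begin{proof}[Proof of Theorem~\ref{thm:two}]
  By Proposition~\ref{prop:direct}, it remains to construct an oblique
  dilation from $\R\stab\Sm$.

  \emph{Step 1: the measurement.} Identify $\sH'$ with the span of the
  first $d$ basis vectors of $\mathbb{C}^{d+1}$, and let $J$ be the
  inclusion. Put $n=d+4$. On $\mathbb{C}^{d+1}$, let $P_1$ be the
  projection onto $\sH'$, let $P_2=\openone-P_1$, and let
  $P_3,\dots,P_{n-1}$ be the projections onto the $d+1$ vectors of the
  Fourier basis. With $s_1=s_2=1$ and $s_t=-1$ for $t\ge3$, we have
  $\sum_ts_tP_t=0$.

  Let $\sL=\bound(\sH',\mathbb{C}^{d+1})$, with the Hilbert-Schmidt
  inner product. Define $E:\sL\otimes\sH'\to\mathbb{C}^{d+1}$ by
  $E(a\otimes h)=ah$. Take $\sK=\sL\oplus\mathbb{C}\oplus\sL$, and
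  label its three blocks by $0,*,1$. For small $\eps>0$ and $0<t<n$,
  set
  \[
    N^t=|B_t|^2,\qquad
    B_t=P_t\begin{pmatrix}\eps^tE&\ \delta_{t1}\sqrt{1-\eps}\,J&\
      s_t\eps^{n-t}E\end{pmatrix}.
  \]
  The $(0,1)$ block of the sum of these operators is
  $\eps^nE^\dag(\sum_ts_tP_t)E=0$. Therefore
  \[
    \openone-\sum_{0<t<n}N^t=\begin{pmatrix}
      \openone-O(\eps^2)&O(\eps)&0\\
      O(\eps)&\eps\openone&O(\eps)\\
      0&O(\eps)&\openone-O(\eps^2)\end{pmatrix}.
  \]
  Split this operator as $N^0+N^n$, where $N^0$ is supported on the
  blocks $0,*$, $N^n$ is supported on the blocks $*,1$, and
  $N^0_{**}=N^n_{**}=\frac\eps2\openone$. Both are positive for small
  $\eps$, since their Schur complements in the block $*$ are
  $\frac\eps2\openone-O(\eps^2)$. Thus $(N^0,\dots,N^n)$ is a POVM. Let
  $(M^0,\dots,M^n)$ be given by Lemma~\ref{lem:chain}.

  \emph{Step 2: the limit $\eps\to0$.} We have $N^n_{00}=0$ and
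  $N^0_{11}=0$. By~(\ref{eq:chain}) and the faithfulness of $\R$, also
  $M^n_{00}=0$ and $M^0_{11}=0$. Hence $M^n_{01}=M^0_{01}=0$, and
  \begin{equation}\label{eq:cancel}
    \sum_{0<t<n}M^t_{01}=0.
  \end{equation}
  The $(*,*)$ entries of~(\ref{eq:chain}) give
  $\Tr[\rho_1M^0_{**}]\le\eps/2$ and
  $\sum_{u\ge2}\Tr[\rho_0M^u_{**}]\le\eps/2$. It follows that
  $M^1_{**}\to\openone$.

  For $0<t<n$ let $Z^t=D_tM^tD_t$, where
  $D_t=\operatorname{diag}(\eps^{-t},1,\eps^{t-n})$.
  By~(\ref{eq:chain}),
  \[
    \<M^t\>_{\rho_0}\le\sum_{u\ge t}\<N^u\>_{\sigma_0},\qquad
    \<M^t\>_{\rho_1}\le\sum_{u\le t}\<N^u\>_{\sigma_1}.
  \]
  Let $a\in\sL$ and $z\in\mathbb{C}$, with $z=0$ unless $t=1$. Put
  $v_0=(a,z,0)$ and $v_1=(0,z,a)$, and evaluate the inequality for
  $\rho_\theta$ on the vector $D_tv_\theta$. On the right-hand side
  the terms with $u\ne t$ are $O(\eps)$. We obtain
  \begin{equation}\label{eq:budget}
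    \<v_\theta|\,\<Z^t\>_{\rho_\theta}|v_\theta\>\le
    \Tr[\sigma_\theta|P_ta+zJ|^2]+O(\eps).
  \end{equation}
  Since $\R$ is faithful, the blocks $Z^t_{00}$ and $Z^t_{11}$ are
  bounded as $\eps\to0$. Moreover $Z^t_{**}\le\openone$ and $Z^t\ge0$.
  So all the $Z^t$ converge along some sequence $\eps\to0$, and from
  now on $Z^t$ denotes the limit.

  Define operators from $\sH$ to $\sE:=\sK\otimes\sH$ by
  \begin{gather*}
    V^t_0(a)h=\sqrt{Z^t}\big((a,0,0)\otimes h\big),\qquad
    V^t_1(a)h=\sqrt{Z^t}\big((0,0,a)\otimes h\big),\\
    Wh=\sqrt{Z^1}\big((0,1,0)\otimes h\big).
  \end{gather*}
  Then $W^\dag W=Z^1_{**}=\openone$. In the limit, (\ref{eq:budget})
  becomes
  \begin{equation}\label{eq:limit}
    \Tr[\rho_\theta|V^t_\theta(a)+zW|^2]\le
    \Tr[\sigma_\theta|P_ta+zJ|^2]\qquad(z=0\text{ unless }t=1).
  \end{equation}
  The rescaling multiplies every $M^t_{01}$ by the same factor
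  $\eps^{-n}$. Hence~(\ref{eq:cancel}) becomes
  \begin{equation}\label{eq:sumzero}
    \sum_{0<t<n}V^t_0(a)^\dag V^t_1(b)=0\qquad(a,b\in\sL).
  \end{equation}

  \emph{Step 3: the oblique dilation.} For $a\in\bound(\sH')$ put
  $V_\theta(a):=V^1_\theta(Ja)$. Inequality~(\ref{eq:limit}) with
  $t=1$ and $z=0$ gives (O3). With $t=1$, $a=J$ and $z=-1$, it gives
  $V_\theta(\openone)=W$ by faithfulness, which is (O1). It also shows
  that $V^t_\theta(a)=0$ whenever $P_ta=0$, that is,
  $V^t_\theta(a)=V^t_\theta(P_ta)$.

  To prove (O2), fix $j,l\in\{1,\dots,d\}$. Let $F_t$ be the
  $(d+1)\times(d+1)$ matrix with entries
  \[
    (F_t)_{ik}=V^t_0(|i\>\<j|)^\dag\,V^t_1(|k\>\<l|)\in\bound(\sH).
  \]
  By the last observation,
  $F_t=(P_t\otimes\openone)F_t(P_t\otimes\openone)$. For $t\ge3$ this
  means that $F_t$ is the tensor product of $P_t$ with an operator on
  $\sH$. Such a matrix is circulant: its entries depend only on $i-k$
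  modulo $d+1$. By~(\ref{eq:sumzero}), $F_1+F_2$ is circulant as well.
  But $F_1$ is supported on the first $d$ rows and columns, and $F_2$
  on the last diagonal entry, so the last row of $F_1+F_2$ vanishes
  off the diagonal. Hence $F_1+F_2$ is diagonal, with all diagonal
  entries equal to one operator $C_{jl}$. Define $\Phi$ by
  $\Phi(|j\>\<l|)=C_{jl}$. For $i,k\le d$ we have shown that
  \[
    V_0(|i\>\<j|)^\dag\,V_1(|k\>\<l|)=\delta_{ik}C_{jl}
    =\Phi\big((|i\>\<j|)^\dag\,|k\>\<l|\big),
  \]
  and (O2) follows by sesquilinearity.
\end{proof}

\section{Oblique sufficiency versus sufficiency}\label{sec:versus}

We first show that the number three in Theorem~\ref{thm:three} cannot
be lowered. Let $|\pm\>=(|0\>\pm|1\>)/\sqrt2$ and $\eta=10^{-3}$.
Consider the faithful models
\begin{equation}\label{eq:example}
  \begin{aligned}
    \rho_0&=\operatorname{diag}(\tfrac78-\delta,\ \delta,\ \tfrac18),
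    &\qquad\sigma_0&=(1-\eta)|0\>\<0|+\eta|1\>\<1|,\\
    \rho_1&=\operatorname{diag}(\delta,\ \tfrac78-\delta,\ \tfrac18),
    &\sigma_1&=(1-\eta)|+\>\<+|+\eta|-\>\<-|,
  \end{aligned}
\end{equation}
where the basis of $\sH=\mathbb{C}^3$ is labeled by $j=0,1,2$.

\begin{proposition}\label{prop:example}
  For all sufficiently small $\delta>0$, the models~(\ref{eq:example})
  satisfy $\R\osucc\Sm$, and hence $\R\stab\Sm$. No positive
  trace-preserving map sends $\rho_\theta$ to $\sigma_\theta$ for both
  values of $\theta$.
\end{proposition}

\begin{proof}
  Such a map would send $|2\>\<2|$ to a state $\omega$ with
  $\omega\le8\sigma_0$ and $\omega\le8\sigma_1$. Then
  $\<1|\omega|1\>+\<-|\omega|-\>\le16\eta$. This is impossible, as the
  smallest eigenvalue of $|1\>\<1|+|-\>\<-|$ is $1-1/\sqrt2$.

  For each $j$ we construct a Hilbert space $\sE_j$, linear maps
  $v^j_0,v^j_1:\bound(\mathbb{C}^2)\to\sE_j$, and a linear functional
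  $\varphi_j$, such that $v^j_0(\openone)=v^j_1(\openone)$ is a unit
  vector and
  \begin{equation}\label{eq:point}
    \<v^j_0(a)|v^j_1(b)\>=\varphi_j(a^\dag b).
  \end{equation}
  The maps $V_\theta(a)=\sum_j|v^j_\theta(a)\>\<j|$, with values in
  $\bound(\sH,\bigoplus_j\sE_j)$, then satisfy (O1) and (O2), with
  $\Phi(a)=\sum_j\varphi_j(a)|j\>\<j|$.

  For $j=2$ take $\varphi_2(a)=\sqrt2\<0|a|+\>$ and
  \[
    v^2_0(a)=\sqrt2\big(\<+|a|0\>,\ \<1|a|0\>\big),\qquad
    v^2_1(b)=\sqrt2\big(\<0|b|+\>,\ -\<-|b|+\>\big).
  \]
  Both maps send $\openone$ to $(1,0)$, and~(\ref{eq:point}) follows
  from $|+\>\<0|-|1\>\<-|=\openone/\sqrt2$. Moreover,
  \begin{equation}\label{eq:four}
    \|v^2_\theta(a)\|^2\le\frac4{1-\eta}\Tr[\sigma_\theta|a|^2].
  \end{equation}

  Define $\varphi_0$ and $\varphi_1$ by the two linear equations
  \begin{equation}\label{eq:phis}
    (\tfrac78-\delta)\varphi_\theta(a)+\delta\varphi_{1-\theta}(a)
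    +\tfrac18\varphi_2(a)=\Tr[\sigma_\theta a],\qquad\theta=0,1.
  \end{equation}
  These functionals are unital, and they stay bounded as $\delta\to0$.
  For $j=0,1$, the form
  $\varphi_j(a^\dag b)-\varphi_j(a^\dag)\varphi_j(b)$ vanishes when $a$
  or $b$ is a multiple of $\openone$. It can therefore be written as a
  Hilbert-Schmidt inner product $\<a^\circ|L_jb^\circ\>$, where
  $a^\circ$ is the traceless part of $a$ and the linear map $L_j$
  stays bounded as $\delta\to0$. With $\gamma_0=\delta^{1/4}$ and
  $\gamma_1=\delta^{-1/4}$, put
  \[
    v^j_0(a)=\overline{\varphi_j(a^\dag)}\oplus\gamma_ja^\circ,\qquad
    v^j_1(b)=\varphi_j(b)\oplus\gamma_j^{-1}L_jb^\circ.
  \]
  These maps send $\openone$ to $1\oplus0$ and satisfy~(\ref{eq:point}).

  It remains to check (O3). Equation~(\ref{eq:phis})
  is~(\ref{eq:preserve}), so the difference of the two sides of (O3)
  does not change when a multiple of $\openone$ is added to $a$. We may
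  thus assume that $\Tr[\sigma_\theta a]=0$. By~(\ref{eq:phis}), the
  first component of $v^\theta_\theta(a)$ is then $-\frac17$ times
  that of $v^2_\theta(a)$, up to $O(\delta)\|a\|$. The second
  component of $v^\theta_\theta(a)$ and the whole vector
  $v^{1-\theta}_\theta(a)$, which has weight $\delta$, contribute
  $O(\sqrt\delta)\|a\|^2$ to the left-hand side of (O3).
  Using~(\ref{eq:four}),
  \begin{align*}
    \Tr[\rho_\theta|V_\theta(a)|^2]
    &\le\Big(\frac18+\frac78\cdot\frac1{49}\Big)\|v^2_\theta(a)\|^2
    +O(\sqrt\delta)\|a\|^2\\
    &\le\frac4{7(1-\eta)}\Tr[\sigma_\theta|a|^2]+O(\sqrt\delta)\|a\|^2.
  \end{align*}
  Since $\sigma_\theta\ge\eta\openone$, (O3) holds for small $\delta$.
\end{proof}

\begin{remark}\label{rem:support}
  Theorem~\ref{thm:three} needs some assumption on the supports,
  whatever the size of $\Theta$. Add further hypotheses to both models
  in~(\ref{eq:example}), each with a pure state orthogonal to all the
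  other states. The new hypotheses can be recognized without disturbing
  the old ones, so the stable ordering persists. There is still no
  channel.
\end{remark}

The two relations nevertheless have the same equivalence classes among
faithful models. The proof follows the variational approach to data
processing of Petz and Kosaki~\cite{petz-quasi,kosaki}, with (O2) in
place of the Schwarz inequality. We also use Petz's
theorem~\cite{petz,jencova-petz} in the following form: if
$\sigma_0,\sigma_1$ are invertible states on $\sH'$, and
$\mathcal{N}$ is the $*$-algebra generated by the unitaries
$\sigma_0^{iy}\sigma_1^{-iy}$, $y\in\mathbb{R}$, then there is a unital
completely positive map $\bound(\sH')\to\mathcal{N}$ that preserves the
expectation values in both states.

\begin{proposition}\label{prop:petz}
  Let $\Theta=\{0,1\}$, let $\R$ and $\Sm$ be faithful, and suppose
  that $\R\osucc\Sm$. Then, for $0<s<1$,
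  \begin{equation}\label{eq:renyi}
    \Tr[\rho_0^s\rho_1^{1-s}]\le\Tr[\sigma_0^s\sigma_1^{1-s}].
  \end{equation}
  If equality holds for some such $s$, then $\R\succ\Sm$ and
  $\Sm\succ\R$.
\end{proposition}

\begin{proof}
  For $t>0$ let
  \[
    q_t(\Sm)=\min_{x\in\bound(\sH')}\Big(\Tr[\sigma_0xx^\dag]
    +t\Tr[\sigma_1|\openone-x|^2]\Big).
  \]
  Take spectral decompositions $\sigma_0=\sum_k\lambda_kE_k$ and
  $\sigma_1=\sum_l\mu_lF_l$. For $r>0$ put
  $S_r=\sum_{\lambda_k/\mu_l=r}E_kF_l$. Minimizing separately over the
  orthogonal components $E_kxF_l$ shows that the minimizer $x_t$ is
  unique, and that
  \[
    x_t=\sum_r\frac t{t+r}S_r,\qquad
    q_t(\Sm)=\sum_{k,l}\frac{t\lambda_k\mu_l}{\lambda_k+t\mu_l}
    \Tr[E_kF_l].
  \]
  Consequently
  $\Tr[\sigma_0^s\sigma_1^{1-s}]=\frac{\sin\pi s}\pi\int_0^\infty
  q_t(\Sm)\,t^{s-2}\,dt$. Define $q_t(\R)$ and $R_r$ in the same way.
  Since $\Phi(a)=W^\dag V_1(a)=V_0(a^\dag)^\dag W$, we have
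  \begin{equation}\label{eq:three}
    \begin{split}
      q_t(\R)&\le\Tr[\rho_0\Phi(x_t)\Phi(x_t)^\dag]
      +t\Tr[\rho_1|\Phi(\openone-x_t)|^2]\\
      &\le\Tr[\rho_0|V_0(x_t^\dag)|^2]
      +t\Tr[\rho_1|V_1(\openone-x_t)|^2]\ \le\ q_t(\Sm).
    \end{split}
  \end{equation}
  Integration gives~(\ref{eq:renyi}).

  Suppose that equality holds in~(\ref{eq:renyi}). By continuity, it
  then holds throughout~(\ref{eq:three}) for every $t$. Equality in
  the first step gives $\Phi(x_t)=\sum_r\frac t{t+r}R_r$. Equality in
  the second step, with $\rho_1>0$, shows that the range of
  $V_1(\openone-x_t)$ lies in that of $W$. Thus $V_1(x_t)=W\Phi(x_t)$,
  and (O2) yields
  \[
    \Phi(ax_t)=V_0(a^\dag)^\dag V_1(x_t)=\Phi(a)\Phi(x_t)
    \qquad\text{for all }a.
  \]
  The functions $t\mapsto t/(t+r)$ are linearly independent, so
  $\Phi(aS_r)=\Phi(a)R_r$ for every $r$. Multiplying by $r^{iy}$ and
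  summing over $r$, we obtain
  \[
    \Phi(a\,\sigma_0^{iy}\sigma_1^{-iy})
    =\Phi(a)\,\rho_0^{iy}\rho_1^{-iy}.
  \]

  Let $\mathcal{N}$ and $\mathcal{M}$ be the algebras generated by
  these two families of unitaries. They are $*$-algebras, because the
  inverse of a matrix is a polynomial in that matrix. The restriction
  of $\Phi$ to $\mathcal{N}$ is a unital homomorphism onto
  $\mathcal{M}$. It maps unitary generators to unitaries, so it
  preserves adjoints. By~(\ref{eq:preserve}) it preserves the
  expectation values in both states, and it is injective because
  $\sigma_1>0$. Compose this isomorphism, and its inverse, with the
  maps into $\mathcal{N}$ and $\mathcal{M}$ given by Petz's theorem.
  The duals of the two compositions are the required channels.
\end{proof}

Together with Theorems~\ref{thm:three} and~\ref{thm:two}, this proves:

\begin{corollary}\label{cor:equiv}
  Let $\R$ and $\Sm$ be faithful models with the same finite parameter
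  set. Then $\R\stab\Sm$ and $\Sm\stab\R$ both hold if and only if
  $\R\succ\Sm$ and $\Sm\succ\R$ both hold.
\end{corollary}

\begin{remark}
  For two hypotheses, $\stab$ is also strictly stronger than
  $\supset$. A model $\R$ and its transpose $\R^T$ are equally
  informative. There are pairs of states that are not interconvertible
  with their transposes by channels~\cite{galke,luijk}, and the mixing
  of Remark~\ref{rem:mix} provides faithful examples. For such a pair
  $\R\stab\R^T$ fails. Otherwise transposition would give
  $\R^T\stab\R$ as well, contrary to Corollary~\ref{cor:equiv}. With
  Proposition~\ref{prop:example}, this shows that the stable ordering
  of pairs neither implies, nor follows from, the existence of a
  positive trace-preserving map.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined when a faithful quantum statistical model is
preferable to another model whatever independent observations of the
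parameter are also available. With three or more hypotheses, this
happens exactly when a channel maps the first model to the second.
Complete positivity is thus forced by classical decision problems about
the original parameter. With two hypotheses the undominated decisions
are linearly ordered, so that a measurement can be simulated by
transporting a chain of subspaces. This is possible with an oblique
dilation, and Theorem~\ref{thm:two} shows that no other mechanism
exists.

Two questions are left open. The first is to describe the stable
ordering for arbitrary supports. There, oblique sufficiency still
implies it for pairs, and Remark~\ref{rem:support} shows that the
behavior of pairs can reappear inside larger models. The second is to
find a quantitative version in terms of Le Cam's deficiency. Our
auxiliary states become singular in the limits we take, so the proofs
give no dimension-independent bound.

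\end{document}
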